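# A short proof of the consistency of maximum likelihood histograms for data with an admixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lodatko and Maĭboroda proved the $L_2$ consistency of sieve maximum likelihood histograms for a two-component mixture with known varying concentrations. The component densities are assumed to be bounded away from zero and infinity on $[0,1]$, and the variance of the concentrations to be bounded away from zero. We give a short self-contained proof of their theorem under a weaker growth condition on the sieve. It consists of rounding the heights of the histograms upward and applying Markov's inequality to each of the finitely many possible results. The same bound gives their consistency theorem for a parametric admixture and sharpens their rate of convergence for Hölder densities.

*Mathematics Subject Classification.* Primary 62G07; Secondary 62G20.

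*Key words and phrases.* Mixture with varying concentrations, method of sieves, histogram, Hellinger affinity, consistency.

## 1. Introduction and survey of the literature

Medical data often come from subjects whose classification is uncertain. Suppose that a quantity $\xi$ is measured on $N$ people, and that genotyping yields only the probability $w_j$ that the $j$th person carries a certain variant. If $\xi$ has density $h_1$ among carriers and $h_2$ among noncarriers, then the $j$th measurement has density
$$w_jh_1(x)+(1-w_j)h_2(x).$$
The aim is to recover $h_1$. The density $h_2$ of the admixture may be unknown, known, or specified up to a parameter.

Lodatko and Maĭboroda [4] estimate the densities by maximizing the likelihood over a growing family of histograms. Their main result, [4, Theorem 3.1], is the $L_2$ consistency of this estimator. It assumes that the densities are bounded away from zero and infinity, that the $w_j$ vary enough, and that the family does not grow too fast.

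The proof in [4] rests on a uniform law of large numbers for the log-likelihood. That law is obtained from an integral representation of a two-parameter random field in each cell and from four second moment estimates. The proof then passes through the Kullback–Leibler divergence, the Hellinger distance, and an eigenvalue bound.

We show that no uniform law of large numbers is needed. The likelihood is nondecreasing in the heights of the histograms, so rounding the heights up to a grid cannot reduce it. Only finitely many rounded histograms exist, and Markov's inequality disposes of each one that is far from the truth. The argument never bounds the logarithm of a density or its derivatives, so the restrictions of [4] on how fast the lower bound of the sieve may tend to zero disappear. A single lemma yields all three theorems of [4].

Section 2 defines the estimators, Section 3 states the theorems, and Section 4 proves them.

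The ingredients are classical. The use of finitely many upper envelopes goes back to Wald [8]. Bounds on the square root of the likelihood ratio, summed over a countable family, are used by Barron and Cover [1]; see also [3]. Wong and Shen [9] developed a general bracketing theory of sieve estimators for identically distributed data. The closest precedent for our lemma is the argument of Barron, Schervish, and Wasserman [2], who use upper brackets of total mass at most $1+\delta$ to prove posterior consistency. From [4] we keep the comparison with the cell averages of the true densities, the passage from the Hellinger distance to the $L_2$ distance, and the use of the variance of the $w_j$ to separate the components. Our contribution is to combine these ideas into a direct proof for the estimator of [4].

For the same mixture model, kernel estimators are studied in [7] and wavelet estimators in [6]. Distribution functions are estimated in [5]. A smoothed likelihood estimator is analyzed in [10] by empirical process methods.

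## 2. The setting of the problem

For each $N$ we observe independent random variables $\xi_j=\xi_{j:N}$, $1\le j\le N$, with densities $w_jh_1+(1-w_j)h_2$. The concentrations $w_j=w_{j:N}\in[0,1]$ are known numbers, with mean and variance
$$\bar w=\frac1N\sum_{j=1}^Nw_j,\qquad \sigma_N^2=\frac1N\sum_{j=1}^N(w_j-\bar w)^2 .$$
The probability densities $h_1,h_2$ are defined on $[0,1]$ and satisfy

**(A)** $u\le h_i\le U$ on $[0,1]$ for $i=1,2$, where $0<u<U<\infty$ are constants.

All integrals are over $[0,1]$, and $\|\cdot\|_2$ is the norm of $L_2[0,1]$.

Divide $[0,1]$ into $K_N$ intervals, called cells, of length $s_N=1/K_N$. A *step function* is a function that is constant on each cell. For a function $h$, let $\bar h$ be the step function that equals the average of $h$ on each cell. Given $0<u_N<U_N<\infty$, the sieve $\mathcal H_N$ consists of the step functions with integral $1$ and values in $[u_N,U_N]$.

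For any pair $g=(g_1,g_2)$ of positive step functions, whatever their integrals, put
$$L(g)=\prod_{j=1}^N\bigl(w_jg_1(\xi_j)+(1-w_j)g_2(\xi_j)\bigr).$$
When both densities are unknown, the estimator of [4] is
$$(\hat h_1^N,\hat h_2^N)\in\operatorname*{arg\,max}_{g\in\mathcal H_N^2}L(g).\tag{1}$$

In the parametric case $h_2=h_2(\cdot,\vartheta)$ belongs to a family of densities $h_2(\cdot,\tau)$, $\tau\in\Theta$. With $\Theta_N=\{\tau\in\Theta:\bar h_2(\cdot,\tau)\in\mathcal H_N\}$, the estimator is
$$(\hat h_1^N,\hat\vartheta^N)\in\operatorname*{arg\,max}_{g_1\in\mathcal H_N,\ \tau\in\Theta_N}L\bigl(g_1,\bar h_2(\cdot,\tau)\bigr).\tag{2}$$
As in [4], this definition presupposes that the maximum is attained. A known admixture corresponds to a one-point set $\Theta$. Any measurable choice of a maximizer is allowed in (1) and (2).

## 3. Main results

We begin with the nonparametric case.

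**Theorem 3.1.** *Suppose that* (A) *holds and that*

(i) *$\sigma_N^2>c$ for some $c>0$ and all large $N$;*

(ii) *$s_N\to0$ and $Ns_N\to\infty$;*

(iii) *$u_N\le u$ and $U_N\ge U$ for all large $N$, and $\dfrac{U_N\ln(2U_N)}{Ns_N}\to0$.*

*Then the estimators* (1) *satisfy $\|\hat h_i^N-h_i\|_2\to0$ in probability, $i=1,2$.*

In place of (iii), Theorem 3.1 of [4] assumes
$$U_N\to\infty,\qquad u_N\to0,\qquad \frac{U_N^5}{Ns_Nu_N^4}\to0,\qquad\frac{\ln^2u_N}{Ns_N}\to0 .$$
The first three of these conditions imply (iii), so that theorem is contained in ours.

For the parametric case, put
$$\rho(\tau,\tau')=\|h_2(\cdot,\tau)-h_2(\cdot,\tau')\|_2,\qquad \omega(s)=\sup_{\tau\in\Theta}\ \sup_{|x-y|\le s}|h_2(x,\tau)-h_2(y,\tau)|.$$

**Theorem 3.2.** *Under* (A) *and* (i)–(iii)*, the estimator* (2) *satisfies $\|\hat h_1^N-h_1\|_2\to0$ in probability. If also $\omega(s)\to0$ as $s\to0$, then $\rho(\hat\vartheta^N,\vartheta)\to0$ in probability.*

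This contains [4, Theorem 3.2], whose compactness and identifiability assumptions are not needed for these conclusions.

The last theorem concerns the rate of convergence. We write $a_N\asymp b_N$ if $a_N/b_N$ stays between two positive constants for large $N$.

**Theorem 3.3.** *Suppose that* (A) *and* (i) *hold, and that $|h_i(x)-h_i(y)|\le C|x-y|^\beta$ for $i=1,2$, all $x,y\in[0,1]$, and some $C,\beta>0$. Let $s_N\asymp N^{-\alpha}$ with $0<\alpha<1$, let $U_N\asymp\ln N$, and let $u_N\to0$. Then there is $C_2>0$ such that the estimators* (1) *have the following properties.*

(a) *For each $0<\gamma<(1-\alpha)/2$ and all large $N$,*
$$\mathsf P\bigl\{\|\hat h_i^N-h_i\|_2>N^{-\gamma}+C_2N^{-\alpha\beta}\bigr\}\le e^{-N^\alpha}.$$

(b) *There is $N_0$ such that, for all $N\ge N_0$ and all $t>0$,*
$$\mathsf P\bigl\{\|\hat h_i^N-h_i\|_2>t+C_2N^{-\alpha\beta}\bigr\}\le\frac1{N^{1-\alpha}t^4}.$$

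If $\lambda>0$ and $0<\gamma<\alpha\beta$, then $t=\lambda N^{-\gamma}-C_2N^{-\alpha\beta}$ is positive for large $N$. With this $t$, part (b) is the inequality of [4, Theorem 3.3], with $1$ in the numerator in place of $C_1\ln N$.

## 4. Proofs of theorems

For a pair $g=(g_1,g_2)$, write $d(g)=\max_{i=1,2}\|g_i-\bar h_i\|_2$.

**Lemma 4.1.** *Assume* (A)*, and fix $N$ such that $\sigma_N^2>c>0$ and $U_N\ge U$. Let $f$ be a random element of $\mathcal H_N^2$ with $L(f)\ge L(\bar h_1,\bar h_2)$. Then, for $0<\varepsilon\le1$,*
$$\mathsf P\{d(f)>2\varepsilon\}\le\exp\Bigl(2K_N\ln m-\frac{cN\varepsilon^2}{32U_N}\Bigr),\qquad\text{where } m=\Bigl\lceil\frac{16U_N^2}{c\varepsilon^2}\Bigr\rceil.\tag{3}$$

*Proof.* Put $\delta=U_N/m$. Since $c<1$ and $U_N\ge U\ge1$, we have $\delta\le c\varepsilon^2/(16U_N)\le\varepsilon$. Let $\mathcal G$ be the set of pairs $g$ of step functions with values in $\{\delta,2\delta,\dots,m\delta\}$ such that
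$$\int g_1\le1+\delta,\qquad\int g_2\le1+\delta,\qquad d(g)>\varepsilon .$$
This set is nonrandom and has at most $m^{2K_N}$ elements.

If $d(f)>2\varepsilon$, then rounding the values of $f$ up to multiples of $\delta$ gives a pair $g\in\mathcal G$ with $L(g)\ge L(f)\ge L(\bar h_1,\bar h_2)$. By the union bound, it suffices to show that each fixed $g\in\mathcal G$ satisfies
$$\mathsf P\{L(g)\ge L(\bar h_1,\bar h_2)\}\le\exp\Bigl(-\frac{cN\varepsilon^2}{32U_N}\Bigr).\tag{4}$$

The step functions $p_j=w_j\bar h_1+(1-w_j)\bar h_2$ and $q_j=w_jg_1+(1-w_j)g_2$ take values in $(0,U_N]$. The probability that $\xi_j$ falls in a cell equals the integral of $p_j$ over that cell. Hence
$$\mathsf E\sqrt{\frac{q_j(\xi_j)}{p_j(\xi_j)}}=\int\sqrt{p_jq_j}=\int\Bigl(\frac{p_j+q_j}2-\frac{(q_j-p_j)^2}{2(\sqrt{p_j}+\sqrt{q_j})^2}\Bigr)\le1+\frac\delta2-\frac{\|q_j-p_j\|_2^2}{8U_N}.$$
By Markov's inequality, independence, and $1+x\le e^x$,
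$$\mathsf P\{L(g)\ge L(\bar h_1,\bar h_2)\}\le\prod_{j=1}^N\mathsf E\sqrt{\frac{q_j(\xi_j)}{p_j(\xi_j)}}\le\exp\Bigl(\frac{N\delta}2-\frac1{8U_N}\sum_{j=1}^N\|q_j-p_j\|_2^2\Bigr).\tag{5}$$

It remains to bound the sum from below. For real $a,b$, the number $\mu=\bar wa+(1-\bar w)b$ lies between $a$ and $b$. Therefore
$$\frac1N\sum_{j=1}^N\bigl(w_ja+(1-w_j)b\bigr)^2=\mu^2+\sigma_N^2(a-b)^2\ge\frac c2\bigl(|\mu|+|a-b|\bigr)^2\ge\frac c2\max(a^2,b^2).$$
Taking $a=g_1(x)-\bar h_1(x)$ and $b=g_2(x)-\bar h_2(x)$ and integrating, we get
$$\sum_{j=1}^N\|q_j-p_j\|_2^2\ge\frac{cN}2\,d(g)^2\ge\frac{cN\varepsilon^2}2 .$$
Since $N\delta/2\le cN\varepsilon^2/(32U_N)$, inequality (5) gives (4). □

*Proof of Theorem 3.1.* For large $N$, conditions (A) and (iii) give $\bar h_1,\bar h_2\in\mathcal H_N$. Lemma 4.1 therefore applies to the maximizer $f=(\hat h_1^N,\hat h_2^N)$. For fixed $\varepsilon$ we have $\ln m=O(\ln(2U_N))$, so (iii) yields $K_N\ln m=o(N/U_N)$ and $N/U_N\to\infty$. Thus the bound (3) tends to zero, and $d(f)\to0$ in probability.

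The average $\bar h_i$ is the step function nearest to $h_i$ in $L_2$. Hence, for every continuous $\varphi$,
$$\|\bar h_i-h_i\|_2\le\|\bar\varphi-\varphi\|_2+\|\varphi-h_i\|_2 .$$
The first term tends to zero because $s_N\to0$ and $\varphi$ is uniformly continuous. The second can be made arbitrarily small by the choice of $\varphi$. So $\|\bar h_i-h_i\|_2\to0$, and the triangle inequality finishes the proof. □

*Proof of Theorem 3.2.* For large $N$ we have $\bar h_1\in\mathcal H_N$ and $\vartheta\in\Theta_N$, so Lemma 4.1 applies to $f=(\hat h_1^N,\bar h_2(\cdot,\hat\vartheta^N))$. Exactly as above, $d(f)\to0$ and $\|\hat h_1^N-h_1\|_2\to0$ in probability. For every $\tau$ we have $|\bar h_2(\cdot,\tau)-h_2(\cdot,\tau)|\le\omega(s_N)$. Hence
$$\rho(\hat\vartheta^N,\vartheta)\le d(f)+2\omega(s_N),$$
which proves the second assertion. □

*Proof of Theorem 3.3.* The Hölder condition gives $\|\bar h_i-h_i\|_2\le Cs_N^\beta\le C_2N^{-\alpha\beta}$ for a suitable $C_2$. For large $N$ we have $u_N\le u$ and $U_N\ge U$, so Lemma 4.1 applies to $(\hat h_1^N,\hat h_2^N)$. With $\varepsilon=N^{-\gamma}/2$,
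$$2K_N\ln m=O(N^\alpha\ln N),\qquad\frac{cN\varepsilon^2}{32U_N}\asymp\frac{N^{1-2\gamma}}{\ln N}.$$
Since $1-2\gamma>\alpha$, the exponent in (3) is eventually below $-N^\alpha$. This proves (a).

For (b), take $\gamma=(1-\alpha)/4$. If $t\le N^{-\gamma}$, the right side of (b) is at least $1$. If $t\ge U_N$, the left side is zero, because $\hat h_i^N$ and $h_i$ take values in $[0,U_N]$. For the remaining $t$, part (a) bounds the left side by
$$e^{-N^\alpha}\le\frac1{NU_N^4}\le\frac1{N^{1-\alpha}t^4}$$
once $N$ exceeds a threshold that does not depend on $t$. □

## 5. Concluding remarks

The only property of the estimator used above is that it lies in $\mathcal H_N^2$ and has likelihood at least $L(\bar h_1,\bar h_2)$. This is why the unknown, parametric, and known admixtures are covered by the same lemma. The lower bound $u_N$ enters only through the requirement $\bar h_i\in\mathcal H_N$, and it may tend to zero arbitrarily fast.

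Under the assumptions of Theorem 3.3, the choice $\alpha=1/(2\beta+1)$ gives $\|\hat h_i^N-h_i\|_2=O_{\mathsf P}(N^{-\gamma})$ for every $\gamma<\beta/(2\beta+1)$. The best choice of $\alpha$ in [4, Theorem 3.3] gives the range $\gamma<\beta/(4\beta+1)$. We have not determined whether the growth condition on $U_N$ in (iii) is necessary for consistency.
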